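# Asymptotic Equivalence for Linear Time Series with Smooth Non-Gaussian Innovations and the Minimal Width of Confidence Bands for the Spectral Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a simultaneous confidence band for the spectral density of a non-Gaussian linear process can be. Suppose that the innovations have a known, smooth, light-tailed density and that the logarithm of the transfer function lies in a Hölder ball of order $s>1/2$. We prove that the observed series is asymptotically equivalent, in Le Cam's sense, to independent Gaussian observations of the Fourier coefficients of the log spectral density and of the phase. The noise levels are determined by the Fisher information of the innovations, and the equivalence fails for $s\le1/2$. For $1/2<s<1$ we deduce the minimal width of a confidence band, including its constant, which is strictly smaller than for Gaussian data. For minimum phase processes with known Hölder constants, an explicit band attains this width without knowledge of the innovation density.

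## 1 Introduction

Let $X_1,\dots,X_T$ be observed from a centered stationary process with spectral density $f$. Our subject is the smallest width that a simultaneous confidence band for $f$ can have. The usual bands are centered at a lag-window estimator
$$\widehat f_T(\lambda)=\frac1{2\pi}\sum_{|j|\le M}w(j/M)\,\widehat\gamma(j)e^{-ij\lambda},\tag{1}$$
where the $\widehat\gamma(j)$ are the sample autocovariances. For $0<\lambda<\pi$ its relative error has asymptotic variance $(M/T)\int w^2$, whether or not the process is Gaussian.

Liu and Wu (2010) found the Gumbel limit of its maximum deviation, and Yang and Zhou (2022) treated locally stationary series. Kreiss, Leucht and Paparoditis (2024) proved a Gaussian approximation over all Fourier frequencies for a large class of nonlinear processes. They derived multiplier bootstrap bands for $E\widehat f_T$ and left the bias aside. All these results calibrate a given estimator. They do not tell whether another statistic would give a narrower band.

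For Gaussian data such questions are answered by Golubev, Nussbaum and Zhou (2010). Under smoothness of order $s>1/2$, the series is asymptotically equivalent to observing $\log f$ in white noise, so that every decision problem with bounded loss can be solved in the latter model. Butucea, Meister and Rohde (2024) extended this to locally stationary Gaussian processes. Even the weaker comparison by contiguity due to Choudhuri, Ghosal and Roy (2004) is tied to normality; see the discussion in Tang, Kirch, Lee and Meyer (2021).

For non-Gaussian linear processes it is well known that likelihood methods improve on second-order methods. Kreiss (1987) constructed adaptive estimators for ARMA models, and Kreiss (1990) proved local asymptotic normality for autoregressions of infinite order. Breidt, Davis, Lii and Rosenblatt (1991) and Gassiat (1993) treated noncausal autoregressions. These efficiency results rest on contiguous neighbourhoods of a parameter. Grama and Neumann (2006) proved a global equivalence for nonlinear autoregression of order one, where the unknown is a regression function. We know of no equivalence theorem for a non-Gaussian series with an unknown filter of infinite order.

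We prove such a theorem for smooth, light-tailed innovation densities and for causal as well as noncausal filters, down to the sharp Hölder threshold $s=1/2$. Let $\mathcal I>1$ be the Fisher information of the standardized innovations. Apart from the overall scale, $T$ observations are then worth $\mathcal IT$ Gaussian observations for inference about $f$ if the filter has minimum phase. They are worth $(\mathcal I+1)T/2$ if the phase varies independently of $f$.

The difficulty is that the relevant neighbourhoods contain parameters whose Kullback–Leibler distance grows like a power of $T$. Proofs in the style of Nussbaum (1996) split such a neighbourhood into many independent small experiments. For Gaussian series, frequency bands provide this splitting, but the Fourier coefficients of a non-Gaussian series are dependent. We instead join the experiment to its Gaussian limit by a path of exponential families, along which high lags are made Gaussian faster than low lags. A single transport map then serves the whole neighbourhood. Transport along a Gaussian interpolation goes back to Otto and Villani (2000) and Kim and Milman (2012), and the control of its velocity by a Stein kernel to Ledoux, Nourdin and Peccati (2015).

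Section 2 contains the assumptions and Section 3 the equivalence theorem. Confidence bands are treated in Section 4, and Section 5 gives examples. All proofs are in Section 6.

## 2 Set up and Assumptions

By a *filter* we mean a continuous function $g(\lambda)=\sum_{j\in\mathbb Z}g_je^{-ij\lambda}$ with real Fourier coefficients. We write $|g|_1$ and $|g|_2$ for the norms of the coefficient sequence, $\|g\|_\infty$ for the supremum over $\lambda$, and
$$\|g\|_{(s)}=\|g\|_\infty+\sup_{\lambda\ne\mu}\frac{|g(\lambda)-g(\mu)|}{|\lambda-\mu|^s}.$$
The observations come from the process
$$X_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j},\qquad\sum_{j\in\mathbb Z}\psi_je^{-ij\lambda}=e^{\theta(\lambda)},\tag{2}$$
where $\theta$ is an unknown filter and the $\varepsilon_t$ are i.i.d. with mean zero and variance one. With $c_j=\theta_j+\theta_{-j}$ and $d_j=\theta_j-\theta_{-j}$, the spectral density and the phase are given by
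$$\log(2\pi f(\lambda))=2\theta_0+2\sum_{j\ge1}c_j\cos j\lambda,\qquad\operatorname{Im}\theta(\lambda)=-\sum_{j\ge1}d_j\sin j\lambda .$$
The process has *minimum phase*, that is, it is causal and invertible, if $\theta_j=0$ for $j<0$.

**Assumption 1:** $\varepsilon_0$ has a non-Gaussian density $p=e^{-V}$ with $V\in C^3(\mathbb R)$. The functions $V''$ and $V'''$ are bounded, and $\liminf_{|x|\to\infty}\operatorname{sign}(x)V'(x)>0$.

Put $\ell=V'$ and
$$\mathcal I=E\,\ell(\varepsilon_0)^2,\qquad\mathcal I_0=E\,(\varepsilon_0\ell(\varepsilon_0)-1)^2>0 .$$
Since $E\varepsilon_0\ell(\varepsilon_0)=1$ and $\ell$ is not linear, the Cauchy–Schwarz inequality gives $\mathcal I>1$.

**Assumption 2:** $\theta\in\Theta=\{\theta:\|\theta\|_{(s)}\le R\}$, where $1/2<s<1$ and $0<R<\infty$.

Smoother classes are subsets of such a ball and are therefore covered as well.

For two sequences of experiments with the same parameter sets, we write $\mathcal A_T\succeq\mathcal B_T$ if Markov kernels, not depending on the parameter, map the laws in $\mathcal A_T$ to those in $\mathcal B_T$ with a total variation error tending to zero uniformly. If this holds in both directions, the sequences are *asymptotically equivalent*, written $\mathcal A_T\approx\mathcal B_T$.

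## 3 Gaussian Approximation of the Time Series Experiment

Let $\mathcal E_T$ be the experiment of observing $X_1,\dots,X_T$ from (2), with $p$ known. Let $\mathcal G_T$ be the experiment of observing
$$\theta_0+\frac{Z_0}{\sqrt{T\mathcal I_0}},\qquad c_j+\sqrt{\frac2{T(\mathcal I+1)}}\,Z_j,\qquad d_j+\sqrt{\frac2{T(\mathcal I-1)}}\,Z_{-j},\qquad j\ge1,\tag{3}$$
where the $Z_j$ are independent and standard normal. Equivalently, one observes the coefficient sequence of $\theta$ with Gaussian noise of covariance $(TJ)^{-1}$, where
$$(Jh)_0=\mathcal I_0h_0,\qquad(Jh)_j=\mathcal Ih_j+h_{-j}\quad(j\ne0).$$

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal E_T\approx\mathcal G_T$.*

The smoothness threshold cannot be lowered.

**Proposition 1.** *Let Assumption 1 hold and $0<s\le1/2$. Then $\mathcal E_T\approx\mathcal G_T$ fails on every ball $\{\|\theta\|_{(s)}\le R\}$, even after restriction to minimum phase.*

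**Remark 1.**

(i) Apart from the constant term, the observations of the $c_j$ are those of the white noise model
$$dY(\lambda)=\log f(\lambda)\,d\lambda+\sqrt{\frac{2\pi}{T\mathcal I_*}}\,dW(\lambda),\qquad0\le\lambda\le\pi,\tag{4}$$
with $\mathcal I_*=(\mathcal I+1)/2$. Under minimum phase we have $d_j=c_j$, and pooling the two observations of $c_j$ gives (4) with $\mathcal I_*=\mathcal I$.

(ii) Inserting the Gaussian values $\mathcal I=1$ and $\mathcal I_0=2$ removes the phase from (3). What remains is the white noise model of Golubev, Nussbaum and Zhou (2010).

(iii) The kernels in our proof depend on $p$ and are not meant for computation. For confidence bands we give a direct construction below.

## 4 Confidence Bands for the Spectral Density

Fix $1/2<s<1$ and $L>0$. Let $\mathcal F$ be the set of spectral densities with
$$|\log(2\pi f(0))|\le L,\qquad|\log f(\lambda)-\log f(\mu)|\le L|\lambda-\mu|^s .$$
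Let $\Theta_{\min}$ consist of the minimum phase $\theta$ with $f\in\mathcal F$. Let $\Theta_{\rm free}$ consist of all $\theta$ with $f\in\mathcal F$ and $\|\operatorname{Im}\theta\|_{(s)}\le L'$, for a fixed $L'\ge0$. Both sets lie in a ball $\Theta$, the first by Privalov's theorem on conjugate functions. The *half-width* of a band $[\underline f,\overline f]$ is $\frac12\sup_\lambda\log(\overline f/\underline f)$. Define
$$r_T(\mathcal I_*)=L^{1/(2s+1)}\left(\frac{\pi(s+1)}{s^2}\,\frac{\log T}{\mathcal I_*T}\right)^{s/(2s+1)}.$$

**Theorem 2.** *Let Assumption 1 hold. Let $(\Theta_*,\mathcal I_*)$ be $(\Theta_{\min},\mathcal I)$ or $(\Theta_{\rm free},(\mathcal I+1)/2)$, and let $0<\eta<1$.*

*(i) Every sequence of bands based on $X_1,\dots,X_T$ satisfies*
$$\inf_{\theta\in\Theta_*}P_\theta\big(\text{the band covers }f\text{ and has half-width at most }(1-\eta)r_T(\mathcal I_*)\big)\to0 .$$

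*(ii) There are randomized bands, depending on $p$, with half-width $(1+\eta)r_T(\mathcal I_*)$ and coverage probability tending to one uniformly over $\Theta_*$.*

The constant is that of Korostelev (1993) and Donoho (1994) for model (4). The value for Gaussian data is $r_T(1)$, so the width is reduced by the factor $\mathcal I_*^{-s/(2s+1)}$.

On $\Theta_{\min}$ the bound can be attained without knowing $p$. We apply a one-step correction, as in Kreiss (1987), to a growing number of lags. Let
$$K(x)=\frac{s+1}{2s}(1-|x|^s)_+,\qquad w_*(x)=\int K(y)\cos(xy)\,dy .$$
Fix functions $\phi_1,\phi_2,\ldots\in C_c^2(\mathbb R)$ that are dense in $C^1_c(\mathbb R)$ for the $C^1$ norm.

**Step 1.** Compute (1) with the Bartlett window and $M=\lceil T^{1/(2s+1)}\rceil$. Choose $\widetilde\theta\in\Theta_{\min}$ whose spectral density minimizes the uniform distance to $\widehat f_T$, up to $1/T$. With $\widetilde\pi_j$ the coefficients of $e^{-\widetilde\theta}$, form the residuals $\widehat\varepsilon_t=\sum_{j=0}^{t-1}\widetilde\pi_jX_{t-j}$.

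**Step 2.** For each $i\le\log T$ with $\|\phi_i\|_{C^2}\le\log T$, let $\overline\phi_i$ and $\widehat a_i$ be the sample means of $\phi_i(\widehat\varepsilon_t)$ and $\phi_i'(\widehat\varepsilon_t)$. Let $\widehat v_i$ be the sample variance of $\phi_i(\widehat\varepsilon_t)$ plus $1/\log T$. Select the $i$ that maximizes $\widehat a_i^2/\widehat v_i$, and let $\widehat{\mathcal I}$ be the maximum, rounded up to a multiple of $1/\log T$.

**Step 3.** Put $\widehat\theta_0=\widetilde\theta_0+\frac12\log(T^{-1}\sum_t\widehat\varepsilon_t^2)$ and
$$\widehat\theta_j=\widetilde\theta_j+\frac1{T\widehat a_i}\sum_{t=j+1}^T\big(\phi_i(\widehat\varepsilon_t)-\overline\phi_i\big)\widehat\varepsilon_{t-j},\qquad1\le j\le\sqrt T .$$
With $b=(r_T(\widehat{\mathcal I})/L)^{1/s}$, define $f^*_T$ by
$$\log(2\pi f_T^*(\lambda))=2\widehat\theta_0+2\sum_{1\le j\le\sqrt T}w_*(jb)\,\widehat\theta_j\cos j\lambda .$$

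**Theorem 3.** *Suppose that $\varepsilon_0$ has finite moments of all orders and finite Fisher information $\mathcal I$. Then, uniformly over $\Theta_{\min}$, $\widehat{\mathcal I}\to\mathcal I$ in probability, and for every $\eta>0$,*
$$P_\theta\Big(\sup_\lambda|\log f_T^*(\lambda)-\log f(\lambda)|\le(1+\eta)\,r_T(\widehat{\mathcal I})\Big)\to1 .$$

**Remark 2.**

(i) The band covers $f$ itself, with the bias included. It requires $s$ and $L$; see Low (1997) on the limits of adaptation for confidence sets.

(ii) The results are of first order, and at this order the confidence level does not affect the width. We do not calibrate the band to an exact level.

(iii) The gain relies on the linear structure (2). The bands of Kreiss, Leucht and Paparoditis (2024) also apply to nonlinear processes, about which we make no claim.

## 5 Examples

Assumption 1 holds for the logistic law ($\mathcal I=\pi^2/9$), the hyperbolic secant law ($\mathcal I=\pi^2/8$) and all non-Gaussian finite normal mixtures. For the equal mixture of $N(\pm\sqrt{1-\sigma^2},\sigma^2)$ we have $\sigma^2\mathcal I\to1$ as $\sigma\to0$, so the gain in Theorem 2 can be arbitrarily large.

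Theorem 3 also covers the Laplace law ($\mathcal I=2$) and the centered gamma law with shape three ($\mathcal I=3$). For $s=3/4$ the ratios $r_T(\mathcal I)/r_T(1)$ are $0.81$ and $0.72$. These are asymptotic values, and we report no simulations.

## 6 Auxiliary Lemmas and Proofs

Fix $1/2<s'<s$ and $1/4<\beta<s/(2s+1)$. For sample size $n$ put $\delta=n^{-\beta}$, so that $\sqrt n\,\delta^2$ tends to zero at a polynomial rate. The positive constants $C$ and $c$ may change from line to line. We write $\xi\lesssim a$ if $\|\xi\|_{L^q}\le C_{q,\eta}n^\eta a$ for all $q<\infty$ and $\eta>0$, uniformly in the parameters. Such bounds may be multiplied, and they persist under maxima over polynomially many terms. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

We use the following classical facts (Zygmund 1959). The Fejér mean $F_kg$ has degree less than $k$, increases neither $\|\cdot\|_\infty$ nor $\|\cdot\|_{(\alpha)}$, and satisfies $\|g-F_kg\|_\infty\le Ck^{-\alpha}\|g\|_{(\alpha)}$ for $0<\alpha<1$. The Fourier partial sums satisfy $\|D_kg\|_\infty\lesssim\|g\|_\infty$ and $\|g-D_kg\|_\infty\lesssim(1+k)^{-s}\|g\|_{(s)}$ for $k\le n$. Moreover,
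$$|g|_1+\Big(\sum_j|j|g_j^2\Big)^{1/2}\le C\|g\|_{(s')}\le C\|g\|_\infty^{1-s'/s}\|g\|_{(s)}^{s'/s}.\tag{5}$$
In particular, $\Theta$ is compact for $\|\cdot\|_{(s')}$.

Under Assumption 1, $p$ has an exponential moment, and $p^{\otimes n}$ satisfies the Poincaré inequality $\operatorname{Var}F\le CE|\nabla F|_2^2$ uniformly in $n$ (Bakry, Gentil and Ledoux 2014, Chapter 4). Any measure with this property satisfies
$$\|F-EF\|_{L^q}\le C_q\big\||\nabla F|_2\big\|_{L^q},\qquad q\ge2 .\tag{6}$$

Let $[g]$ denote convolution with $(g_j)$ on $\ell^2(\mathbb Z)$, and let $[g]_n$ be the corresponding circulant matrix, with eigenvalues $g(\lambda_a)$, $\lambda_a=2\pi a/n$. Both maps are multiplicative in $g$. The *circular experiment* $\mathcal C_n$ consists in observing $x=[e^\theta]_n(\varepsilon_1,\dots,\varepsilon_n)^\top$. Assumptions 1 and 2 are in force in Lemmas 1 to 5.

**Lemma 1.** *Let $A,A':\ell^2(\mathbb Z)\to\mathbb R^n$ be bounded linear maps, and let the eigenvalues of $AA^\top$ be at least $c$. Then $d_{TV}(A\varepsilon,A'\varepsilon)\le C\|A-A'\|_{HS}$.*

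*Proof.* By truncation and lower semicontinuity of $d_{TV}$, we may assume that only finitely many innovations occur. Write $A'=A(I+B)$ with $B=A^\top(AA^\top)^{-1}(A'-A)$. Then $\|B\|_{HS}\le C\|A-A'\|_{HS}$, and we may assume $\|B\|_{HS}\le1/2$. Since $E\ell(\varepsilon_t)\varepsilon_k=1_{t=k}$, the Kullback–Leibler divergence of $(I+B)\varepsilon$ from $\varepsilon$ is
$$E\sum_t\big[V(\varepsilon_t+(B\varepsilon)_t)-V(\varepsilon_t)\big]-\log\det(I+B)\le\operatorname{tr}B-\log\det(I+B)+C\|B\|_{HS}^2 .$$
This is at most $C\|B\|_{HS}^2$, and Pinsker's inequality gives the claim. ∎

**Lemma 2.** *(i) $\mathcal E_T$ and $\mathcal C_n$ admit $\Theta$-valued estimators that are uniformly consistent for $\|\cdot\|_{(s')}$.*

*(ii) $\mathcal C_n$ and $\mathcal G_n$ admit $\Theta$-valued estimators with $\inf_\Theta P_\theta(\|\widetilde\theta-\theta\|_\infty\le\delta)\to1$.*

*Proof.* As in Lii and Rosenblatt (1982), we recover the phase from a higher cumulant. Let $m\ge3$ be the smallest order with $\kappa_m(\varepsilon_0)\ne0$.

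(i) By (5), the joint moments of $(X_t)$ are continuous on $\Theta$, and time averages estimate them uniformly consistently in both experiments. Since $\Theta$ is compact, a minimum distance estimator works provided these moments separate points.

Suppose that $\theta$ and $\theta'$ give the same moments, and let $g=e^{\theta-\theta'}$. Filtering with $e^{-\theta'}$ shows that $\sum_jg_j\varepsilon_{-j}$ has the cumulants of $\varepsilon_0$. Thus $\sum g_j^2=\sum g_j^m=1$, which forces $g(\lambda)=\pm e^{-ik\lambda}$. As $\theta-\theta'$ is continuous, periodic and real at $\lambda=0$, it vanishes.

(ii) In $\mathcal G_n$, the Fejér mean of order $\lceil n^{1/(2s+1)}\rceil$ of the observed Fourier series has uniform error $\lesssim n^{-s/(2s+1)}$. Take a point of $\Theta$ nearest to it, up to $1/n$.

In $\mathcal C_n$, fix a small $\eta>0$ and a finite $\eta/2$-net of $\Theta$. By (i) we can select a net point $\vartheta$ that is within $\eta$ of $\theta$ with probability tending to one, and multiply the data by $[e^{-\vartheta}]_n$. The net is fixed, so by a union bound it suffices to treat parameters with $\|\theta\|_{(s)}\le2R$ and $|\theta|_1\le C\eta$.

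Let $\psi_k$, $k\in\mathbb Z_n$, now denote the coefficients of $[e^\theta]_n$. Put $y_t=x_t^{m-1}-(m-1)\mu x_t$ with $\mu=Ex_t^{m-2}$. The cumulants of orders $3,\dots,m-1$ vanish, so $\operatorname{Cov}(x_j,y_0)=\kappa_m\sum_k\psi_{k+j}\psi_k^{m-1}$. For $a\ne0$, the unitary Fourier transforms therefore satisfy $E\widehat x_a\overline{\widehat y_a}=\kappa_mg_\theta(\lambda_a)$, where
$$g_\theta(\lambda_a)=e^{\theta(\lambda_a)}\sum_k\psi_k^{m-1}e^{ik\lambda_a}.$$
The last sum is a normalized discrete convolution of $\overline{e^\theta}$ with a bounded function. Hence $g_\theta$ is uniformly $s$-Hölder on the grid.

Average $\widehat x_a\overline{\widehat y_a}/\kappa_m$ over the $N=\lceil n^{2s/(2s+1)}\rceil$ nonzero frequencies nearest to a given one. The bias is $O((N/n)^s)$. The Jacobians of $x$ and $y$ with respect to $\varepsilon$ have norm $\lesssim1$, so (6) gives $\widehat x_a,\widehat y_a\lesssim1$. The gradient of the average is then $\lesssim N^{-1/2}$, and by (6) so is its fluctuation. Replacing $\mu$ by the sample moment adds an error $\lesssim n^{-1/2}$. We have thus estimated $g_\theta$ on the grid with uniform error $\lesssim n^{-s/(2s+1)}$.

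Finally, let $h=\theta-\theta'$ have maximum modulus $H$ and mean $\overline h$ on the grid. Since $m\ge3$, we have $\sum_{k\ne0}|\psi_k^{m-1}-\psi_k'^{\,m-1}|\le C\eta H$. Therefore
$$g_\theta-g_{\theta'}=h+(m-1)\overline h+O(\eta H).$$
The function $h+(m-1)\overline h$ has mean $m\overline h$, so its maximum modulus is at least $H/2$. For small $\eta$, a minimum distance estimator thus has error $\lesssim n^{-s/(2s+1)}$ on the grid, and by Hölder continuity everywhere. ∎

**Lemma 3.** *Let $\rho=\lceil\log T\rceil$, $n^+=\lceil T/2\rceil$ and $n^-=\lfloor T/2\rfloor-\rho$. Then*
$$\mathcal C_{n^+}\otimes\mathcal C_{n^+}\succeq\mathcal E_T\succeq\mathcal C_{n^-}\otimes\mathcal C_{n^-}.$$

*Proof.* It suffices to find, for each $\vartheta\in\Theta$ and $\eta>0$, kernels with error at most $C\eta+o(1)$ on the ball $\|\theta-\vartheta\|_{(s')}\le\eta$. Indeed, take a finite continuous partition of unity $(\pi_i)$ subordinate to such balls. Use the $i$-th kernel with probability $\pi_i(\widehat\theta)$, where $\widehat\theta$ is the estimator of Lemma 2(i). Replacing $\pi_i(\widehat\theta)$ by $\pi_i(\theta)$ changes the resulting law by at most $\sum_iE|\pi_i(\widehat\theta)-\pi_i(\theta)|=o(1)$. The global error is then $C\eta+o(1)$, and $\eta$ is arbitrary.

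Let $P$ be the restriction to an interval of $2n$ integers. Put $P^\perp=I-P^\top P$ and $\{g\}=[g]_n\oplus[g]_n$. If $g$ has degree less than $k$, then $P[g]-\{g\}P$ and $P[g]P^\perp$ have at most $4k$ nonzero rows, each of norm at most $2\|g\|_\infty$. Summing over the pieces $(F_{2^{i+1}}-F_{2^i})g$ of a general $g$ gives
$$\|P[g]-\{g\}P\|_{HS}+\|P[g]P^\perp\|_{HS}\le C\|g\|_{(s')}.\tag{7}$$
Below, $g=e^{\theta-\vartheta}-1$, so that $\|g\|_{(s')}\le C\eta$.

For the first relation take $n=n^+$. Multiply the data $\{e^\theta\}P\varepsilon$ by $\{e^{-\vartheta}\}$, extend the result to $\mathbb Z$ by fresh innovations, and apply $P[e^\vartheta]$. The output is $P[e^\vartheta](I+P^\top\{g\}P)\varepsilon$. Its matrix differs from $P[e^\theta]$ by
$$P[e^\vartheta]P^\perp[g]+P[e^\vartheta]P^\top(P[g]-\{g\}P),$$
which has Hilbert–Schmidt norm at most $C\eta$ by (7). Apply Lemma 1, and discard one observation if $T$ is odd.

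For the second relation take $n=n^-$. Let $P$ restrict to $\{\rho+1,\dots,\rho+2n\}$ and $P_T$ to $\{1,\dots,T\}$. From the data compute
$$P[e^{-\vartheta}]P_T^\top P_T[e^\theta]\varepsilon=P[1+g]\varepsilon-P[e^{-\vartheta}]P_T^\perp[e^\theta]\varepsilon .$$
Only the pieces of $e^{-\vartheta}$ of degree at least $\rho$ contribute to the last term. The matrix on the left is therefore within $C\eta+C\rho^{1/2-s'}$ of $\{1+g\}P$ in Hilbert–Schmidt norm. Apply Lemma 1 and multiply by $\{e^\vartheta\}$. ∎

We now study $\mathcal C_n$ on the neighbourhood
$$\mathcal H_n=\{h:\|h\|_{(s)}\le2R,\ \|h\|_\infty\le\delta\},$$
and write $P_h$ for the law of $x$. Let $\mathcal P_n$ be the space of filters of degree less than $n/4$, identified with their coefficient vectors. By (5), there is a $c_0>0$ such that, for large $n$, $\mathcal H_n\cap\mathcal P_n$ lies in the convex set
$$\mathcal N_n=\{g\in\mathcal P_n:|g|_1\le n^{-c_0},\ |g|_2\le\delta\}.$$

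Let $\Pi$ be the projection that subtracts the mean of a vector. For $u\in\mathcal P_n$ put $U=[u]_n\Pi$, and likewise $W$ and $H$ for $w$ and $h$. Choose a smooth cutoff $\omega$ that equals one on $[-\log^2n,\log^2n]$, vanishes at distance one from this interval, and has derivatives bounded uniformly in $n$. Put $k(x)=x\omega(x)$ and $\ell_n=\omega\ell-\omega'$. The functions $\omega,k,\ell_n,\omega k'$ have $C^2$ norms $O(\log^2n)$. Functions and products of vectors are understood coordinatewise. Define
$$A_u(x)=\omega(x)\,Uk(x),\qquad S(u)=\langle\ell_n(x),Uk(x)\rangle-U_{11}\sum_t(\omega k')(x_t).$$
Then $S(u)=\langle u,S\rangle$ for a bounded random vector $S$, which is a truncated score. Integration by parts under $P_0=p^{\otimes n}$ gives
$$E_0[S(u)F]=E_0\langle A_u,\nabla F\rangle.\tag{8}$$
Put $\Gamma(u,w)=\langle A_u,\nabla S(w)\rangle-n\langle u,Jw\rangle$. Let $Q_g$ be the probability measure proportional to $e^{S(g)}P_0$.

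**Lemma 4.** *Under $Q_g$, uniformly in $g\in\mathcal N_n$ and $u,w\in\mathcal P_n$:*

*(i) $\operatorname{Var}S(u)\lesssim n|u|_2^2$;*

*(ii) $\operatorname{Var}\Gamma(u,w)\lesssim n\|u\|_\infty^2|w|_2^2$;*

*(iii) $|E\,\Gamma(u,w)|\lesssim n\delta\|u\|_\infty|w|_2$.*

*Moreover,*

*(iv) $d_{TV}(P_h,Q_h)\to0$ uniformly in $h\in\mathcal H_n\cap\mathcal P_n$.*

*Proof.* With $B_1=\operatorname{diag}\ell_n'(x)$ and $B_2=\operatorname{diag}k'(x)$,
$$\nabla S(w)=B_1Wk+B_2W^\top\ell_n-W_{11}(\omega k')',$$
$$\nabla^2S(w)=B_1WB_2+B_2W^\top B_1+\operatorname{diag}\big(\ell_n''\,Wk+k''\,W^\top\ell_n-W_{11}(\omega k')''\big).$$

We first show that $Q_g$ satisfies a Poincaré inequality, using the criterion of Helffer (1998) and Ledoux (2001): if all one-coordinate conditional laws of $e^{-\Phi}dx$ have spectral gap at least $\gamma$, and the off-diagonal part of $\nabla^2\Phi$ has norm at most $\gamma'$, then the spectral gap is at least $\gamma-\gamma'$. Indeed, for the generator $\mathcal L=\sum_t\mathcal L_t$, $\mathcal L_t=\partial_t^2-\partial_t\Phi\,\partial_t$, Bochner's identity gives
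$$E(\mathcal LF)^2\ge\sum_tE(\mathcal L_tF)^2-\gamma'E|\nabla F|_2^2\ge(\gamma-\gamma')E|\nabla F|_2^2 .$$
For $Q_g$, both $\gamma'$ and the oscillation of $S(g)$ in a single coordinate are $O(|g|_1\log^4n)=o(1)$. The conditional densities thus differ from $p$ by a factor $1+o(1)$, so $\gamma\ge c$. Hence (6) holds under $Q_g$.

Let $y=y(x)$ be a vector field that commutes with cyclic shifts. Since $Q_g$ is shift invariant, $Ey$ is a constant vector, which $U$ and $U^\top$ annihilate. The rows of these matrices have norm at most $|u|_2$. So (6) shows that
$$|Uy|_\infty+|U^\top y|_\infty\lesssim a|u|_2\quad\text{whenever}\quad\|\nabla y\|\lesssim a .\tag{9}$$

(i) By (9), $|\nabla S(u)|_\infty\lesssim|u|_2$. Apply the Poincaré inequality.

(ii) By (9), $|Uk|_\infty\lesssim|u|_2\le\|u\|_\infty$. Also $\|U\|\le\|u\|_\infty$. Hence $|A_u|_\infty$ and the Jacobians of $A_u$, $B_1A_u$ and $B_2A_u$ are all $\lesssim\|u\|_\infty$. A second application of (9) gives $|\nabla^2S(w)A_u|_\infty\lesssim\|u\|_\infty|w|_2$. Thus
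$$|\nabla\Gamma(u,w)|_2\le\|\nabla A_u\|\,|\nabla S(w)|_2+|\nabla^2S(w)A_u|_2\lesssim\sqrt n\,\|u\|_\infty|w|_2 .$$

(iii) First let $g=0$. By (8), $E_0\langle A_u,\nabla S(w)\rangle=E_0S(u)S(w)$. The event $|x|_\infty>\log^2n$ has probability smaller than any power of $1/n$, so we may remove the cutoffs. Then $S(u)$ becomes
$$\sum_{j\in\mathbb Z_n}\widetilde u_j\sum_t\big(\ell(x_t)x_{t-j}-1_{j=0}\big),\qquad\widetilde u_j=u_j-u(0)/n .$$
By independence, the covariance of two such sums is $n\langle\widetilde u,J\widetilde w\rangle$, with $J$ acting on $\mathbb Z_n$. We have
$$|\widetilde u-u|_2\le\|u\|_\infty/\sqrt n,\qquad|w(0)|\le\sqrt n\,|w|_2,\qquad|\langle u,J\mathbf 1\rangle|\le C\|u\|_\infty .$$
Hence $|E_0\Gamma(u,w)|\le C\sqrt n\|u\|_\infty|w|_2$, and $\sqrt n\le n\delta$. For general $g$, the derivative of $E_{Q_{\alpha g}}\Gamma(u,w)$ in $\alpha\in[0,1]$ is the covariance of $\Gamma(u,w)$ and $S(g)$. Now use (i) and (ii).

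(iv) The Poincaré inequality for $Q_h$ gives
$$d_{TV}(P_h,Q_h)^2\le\operatorname{Var}_{Q_h}\sqrt{dP_h/dQ_h}\le C\,E_{P_h}\big|\nabla\log(dP_h/dQ_h)\big|_2^2 .$$
Under $P_h$ we have $\varepsilon=[e^{-h}]_nx$, and the event $|x|_\infty>\log^2n$ is again negligible. Outside this event the gradient equals
$$-[e^{-h}]_n^\top\ell(\varepsilon)+\ell(x)-\ell'(x)Hx-H^\top\ell(x).\tag{10}$$
Here $[e^{-h}]_n=I-H-h(0)(I-\Pi)+O(\delta^2)$ in operator norm. Further, $|(I-\Pi)x|_2+|(I-\Pi)\ell(\varepsilon)|_2\lesssim1$ and $|Hx|_\infty\lesssim\delta$. Up to errors of Euclidean norm $\lesssim\sqrt n\delta^2+\delta$, we therefore have
$$\varepsilon=x-Hx,\qquad\ell(\varepsilon)=\ell(x)-\ell'(x)Hx,\qquad[e^{-h}]_n^\top\ell(\varepsilon)=\ell(\varepsilon)-H^\top\ell(x).$$
So (10) has norm $\lesssim\sqrt n\delta^2+\delta$, which tends to zero at a polynomial rate. ∎

The next lemma is the central step.

**Lemma 5.** *$\mathcal C_n\approx\mathcal G_n$ on $\mathcal H_n$.*

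*Proof.* Replacing $h$ by $F_{\lfloor n/4\rfloor}h$ changes the laws in both experiments by $O(n^{1/2-s})$; for $\mathcal C_n$ this is Lemma 1. We may thus assume $h\in\mathcal H_n\cap\mathcal P_n$. By Lemma 4(iv) we may replace $P_h$ by $Q_h$.

*A path of experiments.* For $\tau_0=n^{-1}\le\tau\le\tau_1=n^{-1/2}$ and $|j|<n/4$, put
$$r_j=\big(1-\tau(\sqrt n+|j|)\big)_+,\qquad\sigma_j=(1-r_j^2)^{1/2}.$$
We regard $r$ and $\sigma$ as diagonal matrices. They commute with $J$. Let $x\sim P_0$ and $Z\sim N(0,nJ)$ be independent, and let $q_\tau$ be the law of
$$Y=rS+\sigma Z .$$
Let $q_{\tau,h}$ be proportional to $e^{\langle h,y\rangle}q_\tau$. Under the corresponding tilt of the joint law, $x\sim Q_{rh}$ and $Z\sim N(nJ\sigma h,nJ)$ are independent, and $rh\in\mathcal N_n$. The statistic $Y$ is sufficient for $(x,Z)$, so conditional expectations given $Y$ do not depend on $h$.

At $\tau_1$ we have $r=0$ and $q_{\tau_1,h}=N(nJh,nJ)$. This is $\mathcal G_n$, up to a linear bijection and coordinates of pure noise. At $\tau_0$,
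$$n|(1-r)h|_2^2\le n|\sigma h|_2^2\le2\sum_j(\sqrt n+|j|)h_j^2\le Cn^{-c}$$
by (5). Integrating Lemma 4(i) along the segment from $rh$ to $h$ gives $d_{TV}(Q_{rh},Q_h)\lesssim\sqrt n|(1-r)h|_2$. Thus the law of $(x,Z)$ is within $o(1)$ of $Q_h\otimes N(0,nJ)$, and sufficiency yields $(q_{\tau_0,h})\approx(Q_h)$. It remains to compare the two ends of the path.

*The transport map.* A dot denotes differentiation in $\tau$. Since $\dot\sigma=-r\dot r/\sigma$, the laws $q_\tau$ solve the continuity equation with velocity
$$v_\tau(y)=\dot r\,E\big[S-(r/\sigma)Z\mid Y=y\big].$$
For fixed $n$, $S$ is bounded and $\sigma$ is bounded below. Hence $v_\tau$ is globally Lipschitz in $y$ and piecewise continuous in $\tau$. Its flow $\varphi_\tau$, started at $\tau_0$, is a bijection that carries $q_{\tau_0}$ to $q_\tau$ and does not depend on $h$.

The image of $q_{\tau,h}$ under $\varphi_\tau^{-1}$ has $q_{\tau_0}$-density proportional to $\exp\langle h,\varphi_\tau(y)\rangle$. The logarithmic derivative of this density in $\tau$ is $\langle h,v_\tau(\varphi_\tau(y))\rangle$ minus its mean. Consequently,
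$$d_{TV}\big(q_{\tau_0,h}\circ\varphi_{\tau_1}^{-1},\,q_{\tau_1,h}\big)\le\int_{\tau_0}^{\tau_1}\Big(\operatorname{Var}_{q_{\tau,h}}\big(\tau\langle h,v_\tau\rangle\big)\Big)^{1/2}\frac{d\tau}\tau .\tag{11}$$

*The variance.* Put $u=\tau\dot rh$ and $\zeta=(r/\sigma)(nJ)^{-1}Z$. For a test function $F$, identity (8) and Gaussian integration by parts give
$$E_0[S(u)F(Y)]=\sum_jE_0\big[\langle A_u,\nabla S_j\rangle r_j\partial_jF(Y)\big]=\sum_jE_0\big[\langle A_u,\nabla S_j\rangle\zeta_jF(Y)\big].$$
Also $\langle u,(r/\sigma)Z\rangle=n\langle u,J\zeta\rangle$. Hence
$$\tau\langle h,v_\tau(Y)\rangle=E[\Gamma(u,\zeta)\mid Y].$$
Under the tilt, $\zeta=rh+(r/\sigma)Z'$, where $Z'\sim N(0,(nJ)^{-1})$ is independent of $x$. The matrix $J^{-1}$ is bounded because $\mathcal I>1$. Writing $\Gamma(u,w)=\sum_j\Gamma_jw_j$, the variance in (11) is therefore at most
$$\operatorname{Var}\Gamma(u,rh)+\frac Cn\sum_j\frac{r_j^2}{\sigma_j^2}\big(\operatorname{Var}\Gamma_j+(E\Gamma_j)^2\big).$$
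We have $r_j^2/\sigma_j^2\le1/(\tau(\sqrt n+|j|))$. These weights have sum $\lesssim1/\tau$ and maximum at most $1/(\tau\sqrt n)$. By duality, Lemma 4(iii) says that $\sum_j(E\Gamma_j)^2\lesssim n^2\delta^2\|u\|_\infty^2$. With Lemma 4(ii) and $1/\tau\ge\sqrt n$, the variance is thus
$$\lesssim\|u\|_\infty^2\Big(n\delta^2+\frac1\tau+\frac{\sqrt n\,\delta^2}\tau\Big)\lesssim\frac{\|u\|_\infty^2}\tau .$$

Finally, $u_j=-\tau(\sqrt n+|j|)h_j1_{|j|\le N}$ for some $N\le1/\tau$. In terms of partial sums,
$$-u=\tau\sqrt n\,D_Nh+\tau\sum_{i=0}^{N-1}(D_N-D_i)h,$$
so $\|u\|_\infty\lesssim\tau\sqrt n\,\delta+\tau^s$. For $\tau\le n^{-1/2}$ this gives
$$\tau^{-1/2}\|u\|_\infty\lesssim n^{1/4}\delta+n^{-(2s-1)/4}.$$
Both terms are negative powers of $n$, and the integration in (11) costs only a factor $\log n$. Hence (11) tends to zero uniformly in $h$. As $\varphi_{\tau_1}$ is a bijection, this proves both directions. ∎

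The last lemma concerns the smoothing step. Let $\iota$ range over a compact subset of $(0,\infty)$. Put $r=r_T(\iota)$, $b=(r/L)^{1/s}$, and $u^\lambda_j=2w_*(jb)\cos j\lambda$ for $1\le j\le\sqrt T$. Then
$$r^2b=\frac{\pi(s+1)\log T}{s^2\,\iota T},\qquad\int|x|^sK(x)\,dx=\frac1{2s+1},\qquad\int K^2=\frac{s+1}{2s+1}.\tag{12}$$

**Lemma 6.** *(i) Uniformly in $f\in\mathcal F$ and $\lambda$,*
$$\Big|2\theta_0+\sum_ju_j^\lambda c_j-\log(2\pi f(\lambda))\Big|\le\frac{1+o(1)}{2s+1}\,r .$$

*(ii) Let the random vector $\zeta=(\zeta_j)_{1\le j\le\sqrt T}$ satisfy, for each fixed $z>0$ and uniformly in $|u|_2=1$,*
$$P\Big(|\langle u,\zeta\rangle|>\sqrt{2z\log T/(\iota T)}\Big)\le T^{-z+o(1)}.\tag{13}$$
*Then, for every $\eta>0$, $\sup_\lambda|\langle u^\lambda,\zeta\rangle|\le(1+\eta)\frac{2s}{2s+1}r$ with probability $1-O(T^{-c})$.*

*Proof.* (i) Let $K_b=K(\cdot/b)/b$. Without truncation at $\sqrt T$, the first two terms equal $K_b*\log(2\pi f)$. By (12), this differs from $\log(2\pi f)$ by at most $Lb^s/(2s+1)=r/(2s+1)$. Truncation adds an error $\lesssim T^{-s/2}$, which is $o(r)$.

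(ii) By Bernstein's inequality for trigonometric polynomials, the supremum is at most $1+o(1)$ times the maximum over the Fourier frequencies. Parseval's identity gives, with convolution on the circle,
$$|u^\lambda|_2^2\le\frac{2\pi}b\int K^2+2\pi(K_b*K_b)(2\lambda),\qquad|u^\lambda-u^\mu|_2^2\le\frac Cb\Big(\frac{|\lambda-\mu|}b\Big)^{2s}.$$
The convolution term vanishes on $[b,\pi-b]$ and never exceeds the first term.

Take a grid in $[0,\pi]$ of mesh $bT^{-\alpha}$, with $\alpha>0$ small. By (13) with $z=2$, moving each Fourier frequency to the nearest grid point costs $o(r)$. Apply (13) with $z=1/(2s+1)+2\alpha$ at the grid points in $[b,\pi-b]$, and with $z=2\alpha$ at the remaining $O(T^\alpha)$ points. By (12), the maximum over the grid is at most $(1+O(\alpha))2sr/(2s+1)$, with the stated probability. ∎

**Proof of Theorem 1.** We globalize Lemma 5 as in Nussbaum (1996). In $\mathcal C_n\otimes\mathcal C_n$, compute the estimator $\widetilde\theta$ of Lemma 2(ii) from the first factor, and multiply the second factor by $[e^{-\widetilde\theta}]_n$. Given the first factor, the result has law $P_h$ with $h=\theta-\widetilde\theta$, and $h\in\mathcal H_n$ with probability tending to one. Apply the kernel of Lemma 5 and add $\widetilde\theta$ to the output.

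The same construction works in the opposite direction, so $\mathcal C_n\otimes\mathcal C_n\approx\mathcal C_n\otimes\mathcal G_n$. Using the estimator from the Gaussian factor gives $\mathcal C_n\otimes\mathcal G_n\approx\mathcal G_n\otimes\mathcal G_n$. By sufficiency, the last experiment is equivalent to $\mathcal G_{2n}$.

Lemma 3 now yields $\mathcal G_{2n^+}\succeq\mathcal E_T\succeq\mathcal G_{2n^-}$. For $T'=2n^\pm$, rescaling the observations turns $\mathcal G_{T'}$ into $\mathcal G_T$, and conversely, with error at most $C|\sqrt T-\sqrt{T'}|\,|\theta|_2\to0$. ∎

**Proof of Proposition 1.** Compare $\theta=0$ with $\theta=aT^{-1/2}e^{-iT\lambda}$, which satisfies $\|\theta\|_{(s)}\le3a$. Under the second parameter $X_1,\dots,X_T$ are still i.i.d., because they involve disjoint sets of innovations. Each has the law of $\varepsilon_0+\xi$, where $\xi$ is independent of $\varepsilon_0$, centered, and $E\xi^2\le Ca^2/T$.

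By Taylor's formula, the total variation distance between the two laws in $\mathcal E_T$ is at most $T\|p''\|_{L^1}E\xi^2\le Ca^2$. In $\mathcal G_T$ it is at least $ca$. For small fixed $a$ this excludes $\mathcal E_T\succeq\mathcal G_T$, since kernels do not increase total variation. ∎

**Proof of Theorem 2.** By Theorem 1 it suffices to work in $\mathcal G_T$. There the $c_j$ are observed with independent $N(0,1/(T\mathcal I_*))$ errors, and $\theta_0$ with error $O_P(T^{-1/2})$. So (ii) follows from Lemma 6.

For (i) we use Korostelev's construction. Let $r=(1-\eta/2)r_T(\mathcal I_*)$, $b=(r/L)^{1/s}$ and $g(x)=(r-L|x|^s)_+$. Choose $N\asymp1/b$ points $\mu_i\in[\pi/4,3\pi/4]$ at mutual distance at least $6b$. For independent uniform signs $\xi_i$, let $\log(2\pi f)$ equal $\sum_i\xi_ig(|\lambda|-\mu_i)$ minus its mean. Since $2r\le L(4b)^s$, we have $f\in\mathcal F$ for large $T$. Use the minimum phase for $\Theta_{\min}$ and phase zero for $\Theta_{\rm free}$.

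Now $\theta_0=0$, so the data can be generated from model (4) with drift $\sum_i\xi_ig(\lambda-\mu_i)$. In that model the signs are observed independently. By (12), the squared signal-to-noise ratio is
$$\nu^2=\frac{T\mathcal I_*}{2\pi}\int g^2=(1-\eta/2)^{2+1/s}\,\frac{2\log T}{2s+1}.$$
As $\log N\sim(\log T)/(2s+1)$, no rule identifies all signs with average probability greater than $(1-P(Z_0>\nu))^N\to0$. But a band that covers $f$ and has half-width at most $(1-\eta)r_T(\mathcal I_*)$ does identify them, with probability tending to one. Indeed, the subtracted mean is $O_P(r/\sqrt N)$, so the midpoint of the band for $\log(2\pi f)$ at $\mu_i$ has sign $\xi_i$. ∎

**Proof of Theorem 3.** Here $n=T$. Moments are bounded by Burkholder's inequality and by the inequality $\|\langle\varepsilon,A\varepsilon\rangle-\operatorname{tr}A\|_{L^q}\le C_q\|A\|_{HS}$ of Whittle (1960).

*The residuals.* The estimator of Step 1 has bias $O(M^{-s})$ and is a quadratic form in the innovations with Hilbert–Schmidt norm $O(\sqrt{M/T})$. So $h=\theta-\widetilde\theta$ satisfies $\|\operatorname{Re}h\|_\infty\lesssim T^{-s/(2s+1)}$. The same bound holds for $\|h\|_\infty$, because $D_Th$ is the convolution of $\operatorname{Re}h$ with a kernel of $L^1$ norm $O(\log T)$. From now on we work on the event $\|h\|_\infty\le\delta$. There $g=e^h-1$ satisfies
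$$\|g\|_\infty\le C\delta,\qquad|g-h|_2\le C\delta^2,\qquad|g|_1\le CT^{-c_0}.$$
Only these bounds on $g$ are used, so its dependence on the data does no harm.

In this proof, $G$ and $U$ are the lower triangular $T\times T$ Toeplitz matrices of the one-sided filters $g$ and $u$. They commute. With $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ we have $\widehat\varepsilon=\varepsilon+y$ and $y=G\varepsilon+\xi$, where $\xi$ comes from the innovations before time one. Their contribution to $X_t$ has $L^q$ norm $O(t^{-s})$, and $|e^{-\widetilde\theta}|_1\le C$. Hence
$$|\xi|_2\lesssim1,\qquad|\xi|_1\lesssim T^{1-s},\qquad|y|_2\lesssim\sqrt T\delta .$$
Expanding the square gives $T^{-1}|\widehat\varepsilon|_2^2-1-2g_0\lesssim T^{-1/2}$. Therefore $\widehat\theta_0-\theta_0=o_P(r_T(\mathcal I))$.

*The selection.* Put $a_i=E\phi_i'(\varepsilon_0)$ and $v_i=\operatorname{Var}\phi_i(\varepsilon_0)+1/\log T$. The errors of $\widehat a_i$, $\widehat v_i$ and $\overline\phi_i$ are $\lesssim\delta$. The variational formula for Fisher information (Huber 1981, Section 4.4) gives $\mathcal I=\sup_i a_i^2/\operatorname{Var}\phi_i(\varepsilon_0)$, with $0/0=0$. Hence $\widehat{\mathcal I}\to\mathcal I$ in probability, and the selected index satisfies
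$$\widehat a_i^2=(1+o_P(1))\,v_i\,\widehat{\mathcal I}.\tag{14}$$

*Linearization.* Fix an admissible $i$ and put $\phi=\phi_i-E\phi_i(\varepsilon_0)$. Fix $u$ supported on $1\le j\le\sqrt T$ with $|u|_2=1$, so that $|u|_1\le T^{1/4}$. Call a term negligible if it is $\lesssim T^{1/2-c}$.

The partial sums of $\widehat\varepsilon$ are $\lesssim\sqrt T$. Replacing $\overline\phi_i$ by $E\phi_i(\varepsilon_0)$ in $\langle\phi_i(\widehat\varepsilon)-\overline\phi_i,U\widehat\varepsilon\rangle$ therefore costs $\lesssim\delta|u|_1\sqrt T$, which is negligible. By Taylor's formula,
$$\langle\phi(\widehat\varepsilon),U\widehat\varepsilon\rangle=\langle\phi(\varepsilon),U\varepsilon\rangle+\big\langle y,\ \phi'(\varepsilon)U\varepsilon+U^\top\phi(\varepsilon)\big\rangle+O\big((|y|_2^2|U\varepsilon|_\infty+|y|_2|Uy|_2)\log T\big).$$
We have $|U\varepsilon|_\infty+|U^\top\phi(\varepsilon)|_\infty\lesssim1$ and
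$$|Uy|_2\le\|G\||U\varepsilon|_2+|u|_1|\xi|_2\lesssim\sqrt T\delta+T^{1/4}.$$
So the remainder is negligible. The contribution of $\xi$ to the middle term is $\lesssim T^{1-s}$, hence also negligible.

The contribution of $G\varepsilon$ is $\sum_{j\ge0}g_jR_j$, where
$$R_j=\sum_{t>j}\phi'(\varepsilon_t)\varepsilon_{t-j}(U\varepsilon)_t+\sum_{t>j}\phi(\varepsilon_t)(U\varepsilon)_{t-j}.$$
For $j\ge1$, $R_j$ is a martingale with increments $\lesssim1$ plus the quadratic form $a_i\sum_t\varepsilon_{t-j}(U\varepsilon)_t$. Thus $\max_{j\ge1}|R_j-(T-j)a_iu_j|\lesssim\sqrt T$, which is negligible after multiplication by $|g|_1$. Similarly $R_0\lesssim\sqrt T|u|_1$, so $g_0R_0$ is negligible. Finally,
$$\sum_j(T-j)a_iu_jg_j-T\widehat a_i\langle u,h\rangle\lesssim T\delta^2+\sqrt T\delta .$$
Since $\theta=\widetilde\theta+h$, the estimator built from $\phi_i$ satisfies
$$T\widehat a_i\sum_ju_j(\widehat\theta_j-\theta_j)=\langle\phi(\varepsilon),U\varepsilon\rangle+\text{negligible terms}.\tag{15}$$

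*The maximum.* The leading term in (15) is a martingale. Outside an event of probability smaller than any power of $1/T$, its increments have the predictable bound $T^{1/8}$. By Whittle's inequality, outside such an event its predictable variance is at most $v_i|U\varepsilon|_2^2\le(1+o(1))Tv_i$.

The inequality of Freedman (1975) bounds the probability that a martingale with increments at most $a$ exceeds $x$, while its predictable variance is at most $v$, by $\exp(-x^2/(2v+2ax))$. After stopping, it shows that
$$\zeta_j=\frac1{T\sqrt{v_i\iota}}\sum_{t>j}\phi(\varepsilon_t)\varepsilon_{t-j}$$
satisfies (13).

There are $O(\log^2T)$ pairs $(i,\iota)$ with $\iota\in[\mathcal I/2,2\mathcal I]$ a multiple of $1/\log T$. So Lemma 6(ii) holds for all of them at once, and in particular for the selected pair. Apply (15) to $u^\lambda/|u^\lambda|_2$ at the Fourier frequencies, and use Bernstein's inequality. Since $|u^\lambda|_2\le C\sqrt T\,r_T(\mathcal I)$, the negligible terms contribute $o_P(r_T(\mathcal I))$ uniformly in $\lambda$. By (14), the stochastic error of $\log f_T^*$ is therefore at most $(\frac{2s}{2s+1}+o_P(1))\,r_T(\widehat{\mathcal I})$. Adding the bias from Lemma 6(i), with $c_j=\theta_j$, completes the proof. ∎
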